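# Last-iterate convergence of stochastic momentum methods with horizon-dependent step sizes: an exact criterion and counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract.** With Robbins–Monro step sizes, stochastic momentum methods drive the gradient at the last iterate to zero. Practical schedules, however, depend on the number $T$ of iterations. We ask when convergence survives on every fixed problem as $T\to\infty$. Objectives are bounded below with Lipschitz gradient, and gradient estimates are unbiased, possibly history-dependent, with bounded second moment. For bounded schedules that are non-increasing up to a constant factor and have bounded consecutive ratios, we give an exact criterion. The sum of the steps must diverge, and each schedule must follow one of finitely many square-summable sequences, except for a final segment that begins with a step $\eta\to0$ and has sum $o(\log(1/\eta))$. For all bounded schedules, last-iterate convergence is incompatible with an $O(T^{-1/2})$ worst-case bound on the smallest squared gradient norm. Common schedules fail even without history-dependent noise. In particular, one two-dimensional problem with additive i.i.d. noise defeats the constant, linear and cosine schedules with peak $\alpha T^{-p}$, for all $\alpha>0$ and $0<p<1$, from an open set of initial points.

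## 1. Introduction

Training a neural network leads to a problem
$$\min_{x\in\mathbb R^d} f(x)=\mathbb E_\xi[\ell(x,\xi)]$$
with a non-convex objective. It is usually treated by stochastic gradient descent (SGD) [2], with heavy ball [3] or Nesterov [4] momentum. The classical theory [5] uses one infinite sequence of step sizes with
$$\sum_t\eta_t=\infty,\qquad \sum_t\eta_t^2<\infty. \tag{1}$$
Xu et al. [1] proved $\mathbb E\|\nabla f(x_t)\|\to0$ for a unified momentum method under (1) and $\eta_{t-1}/\eta_t\to1$. They offered this as a reason to return the last iterate instead of a random or a best one. Other work gives almost sure convergence [6] and, under additional assumptions, allows slower decay [7]. These results also concern a single infinite sequence.

In practice the horizon $T$ is chosen first, and the schedule is fitted to it. The experiments of [1] are an example. They use
$$\eta_t=\begin{cases}\alpha,&t\le K,\\ \alpha/(t-K)^p,&t>K,\end{cases}\qquad p\in(1/2,1], \tag{2}$$
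with $K=0.9T$, whereas the theorem of [1] keeps $K$ fixed. If $x_t^T$ denotes the iterates for horizon $T$, the natural extension of that theorem would be
$$\lim_{T\to\infty}\mathbb E\|\nabla f(x^T_{T+1})\|=0\quad\text{on every fixed problem.} \tag{3}$$

The closest negative result that we know is due to Drori and Shamir [8, Theorem 1]. For each $T$ they give an instance with a large gradient at the output. Their instance changes with $T$, and their result applies equally to sequences satisfying (1), so it does not decide (3). For non-smooth convex problems, knowing the horizon improves the last iterate [9, 10]. This leaves two questions.

1) Which horizon-dependent schedules satisfy (3)?

2) Can such a schedule keep the $O(T^{-1/2})$ bound on the smallest squared gradient norm that a constant step of order $T^{-1/2}$ provides [11]?

Our contributions are as follows.

- We characterize (3) for the regular schedules of Definition 2.2, allowing history-dependent noise as in [1] (Theorem 3.1). For example, a linear cooldown of $t^{-p}$, $1/2<p<1$, preserves convergence exactly when it lasts $o(T^p\log T)$ iterations.
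- In the same problem class, the answer to the second question is no, for all bounded schedules. Even the rate $\sqrt{\log T/T}$ is excluded (Corollary 3.2).
- One problem with additive i.i.d. noise violates (3) for all the usual schedules with peak $\alpha T^{-p}$, $0<p<1$ (Theorem 4.1). If the objective may depend on the method, the constant, linear and cosine schedules with these peaks fail with exact gradients at every large horizon (Theorem 4.2).
- Under (2) with $K=0.9T$, the final loss can grow linearly in $T$, on a two-sample problem with a single stationary point (Theorem 4.3).

Section 2 describes the methods and schedules. Section 3 proves the criterion and the lower bound. Section 4 constructs the examples, and Section 5 concludes.

**Notations.** We write $[T]=\{1,\dots,T\}$, and $\|\cdot\|$ is the Euclidean norm. Positive constants $c,C$ may change from line to line and never depend on the time or the horizon. A *word* is a finite sequence of reals. Two words are *comparable* if one is a prefix of the other, and a *chain* is a set of pairwise comparable words. We omit the superscript $T$ when it is clear.

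## 2. Stochastic unified momentum methods with a horizon

Fix $\mu\in[0,1)$ and put $W=1/(1-\mu)$. Fix $\lambda\in[0,W]$ and put $\tilde\lambda=(1-\mu)\lambda$. The stochastic unified momentum (SUM) method of [1] is
$$m_t=\mu m_{t-1}-\eta_tg_t,\qquad x_{t+1}=x_t-\lambda\eta_tg_t+(1-\tilde\lambda)m_t,\qquad m_0=0.$$
It includes SGD ($\mu=0$), heavy ball ($\lambda=0$) and Nesterov's method ($\lambda=1$). Summing the updates gives
$$x_{t+1}=x_1-\sum_{s\le t}w_{t-s}\eta_sg_s,\qquad w_j=W\big(1-(1-\tilde\lambda)\mu^{j+1}\big), \tag{4}$$
where $1\le w_0\le w_1\le\dots\le W$.

As in [11], we use a shifted sequence. Let $\bar x_1=x_1$ and $\Delta_t=\bar x_t-x_t$, where
$$\bar x_{t+1}=\bar x_t-W\eta_tg_t,\qquad\text{so that}\qquad \Delta_{t+1}=\mu\Delta_t-(W-w_0)\eta_tg_t. \tag{5}$$
Then
$$\|\Delta_t\|\le W\sum_{s<t}\mu^{t-s}\eta_s\|g_s\|. \tag{6}$$
If the $i$th coordinates of $g_1,\dots,g_t$ are all non-positive, then (4) and (5) give
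$$x^{(i)}_{t+1}-x^{(i)}_t\ge\eta_t|g_t^{(i)}|,\qquad \Delta^{(i)}_{t+1}\ge0. \tag{7}$$

**Definition 2.1.** A *problem* consists of a function $f:\mathbb R^d\to\mathbb R$ that is bounded below and has $L$-Lipschitz gradient, an initial point $x_1$, and an oracle. The oracle assigns measurably to each history $(x_1,g_1,\dots,g_{t-1},x_t)$ a law for $g_t$, with mean $\nabla f(x_t)$ and second moment at most $G^2$. It is not told $T$. The constants $d,L,G$ may depend on the problem.

**Definition 2.2.** A *family* gives, for each $T$, deterministic steps $\eta_1^T,\dots,\eta_T^T\in(0,\eta_*]$, where $\eta_*$ does not depend on $T$. Put
$$R_t^T=\sum_{s=t}^T\eta_s^T,\qquad S_T=R_1^T.$$
The family is *convergent* if (3) holds. It is *regular* if, for some $\rho\in(0,1]$ and all $T$,
$$\eta_s^T\ge\rho\,\eta_t^T\qquad\text{whenever } s,t\in[T]\text{ and } s\le t+1. \tag{8}$$

**Remark 2.1.** Definition 2.1 is the setting of [1], except that the second moment is bounded conditionally. This makes the assumption independent of the schedule, and it implies $\|\nabla f\|\le G$. The lower bounds of Section 3 use oracles that depend on the history, and one of them has rare large values. The examples of Section 4 use only exact gradients or bounded i.i.d. samples.

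**Remark 2.2.** Non-increasing schedules with $\eta_{t+1}^T\ge\rho\eta_t^T$ are regular. This includes (2) and the constant, linear and cosine schedules. A linear warm-up whose length grows with $T$ is not regular. Corollary 3.2 and Theorem 4.1 do not need regularity.

## 3. Main results

### 3.1. Technical lemmas

The first lemma is essentially the gradient statement of [1, Theorem 3.1]. We include a proof because we need it without the ratio condition.

**Lemma 3.1.** Run SUM on a problem with positive steps $\gamma_t$ satisfying (1). Then $\mathbb E\|\nabla f(\bar x_t)\|\to0$ and $\mathbb E\|\nabla f(x_t)\|\to0$. Moreover, $\sum_t\gamma_t\mathbb E\|\nabla f(x_t)\|^2$ is bounded in terms of $\mu,L,G$, $\sum_t\gamma_t^2$ and $f(x_1)-\inf f$.

*Proof.* Smoothness and (5) give
$$\mathbb Ef(\bar x_{t+1})\le \mathbb Ef(\bar x_t)-W\gamma_t\mathbb E\|\nabla f(\bar x_t)\|^2+C\gamma_t\mathbb E\|\Delta_t\|+C\gamma_t^2.$$
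By (6), $\sum_t\gamma_t\mathbb E\|\Delta_t\|\le C\sum_t\gamma_t^2$. This bounds $\sum_t\gamma_t\mathbb E\|\nabla f(\bar x_t)\|^2$. It also bounds the corresponding sum at $x_t$, since the squared norms differ by at most $2GL\|\Delta_t\|$.

Put $b_t=\mathbb E\|\nabla f(\bar x_t)\|$. We have $\sum\gamma_t=\infty$, $\sum\gamma_tb_t^2<\infty$ and $|b_{t+1}-b_t|\le C\gamma_t$. By [1, Corollary 3.1], these three conditions imply $b_t\to0$. Finally, $\mathbb E\|\Delta_t\|\to0$ by (6). ∎

Let $\Phi_\tau$ be the flow of $\dot x=-\nabla f(x)$. The map $\Phi_\tau$ is $e^{L\tau}$-Lipschitz. For every $x$, the function $\tau\mapsto\|\nabla f(\Phi_\tau(x))\|$ is Lipschitz and square-integrable, so it tends to zero. The next estimate is a form of the ODE method [12].

**Lemma 3.2.** Suppose that all steps are at most $\eta_*$, and that $\eta_t\le b$ for $n\le t<n'$. With $\tau=\sum_{n\le t<n'}\eta_t$,
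$$\mathbb E\|\bar x_{n'}-\Phi_{W\tau}(\bar x_n)\|\le C\sqrt b\,e^{C\tau},$$
where $C$ depends only on $\mu,L,G,\eta_*$.

*Proof.* We may assume $b\le\eta_*$. Let $\epsilon_t$ be the corresponding expected error at time $t\in[n,n']$. The accumulated noise is a martingale with $L^2$ norm at most $WG\sqrt{b\tau}$. The Euler errors of the flow add up to at most $Cb\tau$. By (6), evaluating gradients at $x_s$ instead of $\bar x_s$ costs at most
$$WLb\sum_{n\le s<n'}\mathbb E\|\Delta_s\|\le Cb(1+\tau).$$
Hence $\epsilon_t\le C\sqrt b(1+\tau)+WL\sum_{n\le s<t}\eta_s\epsilon_s$. Gronwall's inequality finishes the proof. ∎

Fix a smooth even function $V$ such that $V'$ has compact support, $V'\le0$ on $[0,\infty)$, and $V'(z)=-z$ on $[-1,1]$. For $A\ge1$ put $\Lambda_A=(e^{A\eta_*}-1)/\eta_*\ge1$. The next lemma times a fall from the maximum of $V$. Its use of the intermediate value theorem follows [8].

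**Lemma 3.3.** Fix $t\in[T]$ and $\zeta\in(0,1]$. Run scalar SUM from $z_1=0$ with $g_s=\Lambda_AV'(z_s)-\theta\mathbf 1_{s=t}$. There is a $\theta$ with
$$0<\theta\le\frac{\zeta e^{A\eta_*}}{\eta_te^{AR_t}}$$
for which $z_{T+1}=\zeta$. Replacing $\theta$ by $-\theta$ gives $z_{T+1}=-\zeta$.

*Proof.* Let $\theta\ge0$. By (7), the iterates are non-decreasing and $z_{t+1}\ge\eta_t\theta$. While $z_s\le1$, we also have $z_{s+1}\ge(1+\Lambda_A\eta_s)z_s\ge e^{A\eta_s}z_s$. Thus
$$z_{T+1}\ge\min\{1,\theta\eta_te^{A(R_t-\eta_*)}\}.$$
The left side is a continuous odd function of $\theta$, which proves both claims. ∎

### 3.2. The criterion for last-iterate convergence

Call a time $t$ *$A$-sensitive* for horizon $T$ if $\eta_t^Te^{AR_t^T}\ge1/A$. Let $v_A(T)$ be the word formed by the steps strictly before the last $A$-sensitive time. If there is no such time, let $v_A(T)$ be empty. The following lemma is the core of the lower bounds, and it does not assume regularity.

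**Lemma 3.4.** Let the family be convergent, and let $A\ge1$. There is a finite set $\Gamma_A$ of non-negative square-summable sequences such that every $v_A(T)$ is a prefix of a member of $\Gamma_A$.

*Proof.* **Step 1: there is no infinite set of pairwise incomparable words $v_A(T)$.** Suppose that the words $v_k=v_A(T_k)$ form such a set. None is empty, so the time $t_k$ following $v_k$ is $A$-sensitive for $T_k$. Take
$$f(u,z)=-\tanh u+\Lambda_AV(z),\qquad x_1=0.$$
The oracle will be exact in $u$. Since $\partial_uf$ never vanishes, the triangular system (4) determines $\eta_1,\dots,\eta_{t-1}$ continuously from $u_1,\dots,u_t$.

When these steps form the word $v_k$, the oracle adds $\pm\theta_k$ to $\partial_zf$, with equal probabilities. Otherwise it is exact. Here $\theta_k\le1$ is given by Lemma 3.3 for horizon $T_k$, time $t_k$ and $\zeta=e^{-A\eta_*}/A$.

By incomparability, run $T_k$ receives noise only at time $t_k$. It therefore ends with $|\partial_zf|=\Lambda_A\zeta$ for every $k$. This contradicts convergence.

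**Step 2: the words $v_A(T)$ form a finite union of chains.** A set of words that is not such a union contains incomparable words $v,v'$. The words comparable with both are common prefixes, and they form a chain. So for one of $v,v'$, the words of the set incomparable with it are again not a finite union of chains. Keep that word and repeat within this smaller set. This produces an infinite pairwise incomparable set, contrary to Step 1.

Each chain consists of prefixes of one sequence $\gamma$, padded with zeros if the chain is finite. Let $\Gamma_A$ be the set of these sequences.

**Step 3: each $\gamma\in\Gamma_A$ is square-summable.** Suppose not. Then we can choose intervals of times $I_k$ and horizons $T_k$ such that
$$\max I_k\le T_k<\min I_{k+1},\qquad \sum_{t\in I_k}\gamma_t^2\ge\eta_*^2,\qquad \eta_t^{T_k}=\gamma_t\ \text{ for } t\le\max I_k.$$
Choose an integer $n\ge1$ with $21W^2\mu^n\le1/4$. Put $\epsilon=1/(4nW^2\eta_*)$, and take $f(x)=\epsilon\cos x$ with $x_1=0$.

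At a time $t\in I_k$, if no jump has yet occurred in $I_k$, the oracle adds a jump $+j/\gamma_t$ or $-j/\gamma_t$ to $f'(x_t)$, each with probability $\gamma_t^2/(2\eta_*^2)$. Otherwise it is exact. The number $j\in[-20,20]\setminus\{0\}$ depends on the history. It is chosen so that the jump $+j/\gamma_t$, followed by exact gradients, makes run $T_k$ end at a point with $|\sin x|=1$.

At each time, the steps $\gamma$ can produce only finitely many histories. We let the oracle be exact on all others, so it is measurable. Its variance is at most $400/\eta_*^2$. In run $T_k$, a jump with sign $+$ occurs in $I_k$ with probability at least $(1-e^{-1})/2$. Hence
$$\mathbb E|f'(x_{T_k+1}^{T_k})|\ge\epsilon(1-e^{-1})/2,$$
a contradiction.

It remains to show that $j$ exists. Write $T=T_k$ and consider any $|j|\le20$. We have $|\eta_sg_s|\le21$ for $s\le t$ and $|\eta_sg_s|\le\eta_*\epsilon$ for $s>t$. For $s\ge t+n$, (5) and (6) therefore give
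$$|\Delta_s|\le W^2(21\mu^{n}+\eta_*\epsilon)\le\tfrac12,\qquad |\bar x_{s+1}-\bar x_s|\le\tfrac14.$$
At these times, $\bar x_s$ moves right when it is within distance $1$ of $\pi/2+2\pi\mathbb Z$, and left when it is within distance $1$ of $-\pi/2+2\pi\mathbb Z$. It cannot cross the first set leftwards or the second rightwards, so it stays within $2\pi$ of $\bar x_{t+n}$. Including the first $n$ steps,
$$\Big|W\sum_{s=t}^T\eta_sf'(x_s)\Big|\le2\pi+\tfrac14.$$
Replacing $W$ by $w_{T-s}$ changes this sum by at most $W^2\eta_*\epsilon\le1/4$. By (4),
$$|x_{T+1}-x^\circ+w_{T-t}\,j|\le7,$$
where $x^\circ$ does not depend on $j$. As $j$ ranges over $[-20,20]$, the continuous function $x_{T+1}$ thus covers an interval of length at least $26$. Several values of $j$ give $|\sin x_{T+1}|=1$, and we choose a non-zero one. ∎

We can now state the main theorem.

**Theorem 3.1 (Exact criterion).** A regular family is convergent if and only if $S_T\to\infty$ and there are a finite set $\Gamma$ of non-negative square-summable sequences and indices $n_T\in[T]$ such that

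**(a)** $(\eta_t^T)_{t<n_T}$ is a prefix of a member of $\Gamma$;

**(b)** $\eta^T_{n_T}\to0$ and $R^T_{n_T}=o\big(\log(1/\eta_{n_T}^T)\big)$.

In particular, convergence does not depend on $\mu$ or $\lambda$.

*Proof.* Write $n=n_T$. Condition (b) is equivalent to
$$\eta_n^Te^{CR_n^T}\to0\quad\text{for every }C>0. \tag{9}$$

**Necessity.** For $f=-\tanh$, $x_1=0$ and exact gradients, (4) gives $0\le x_{T+1}\le WS_T$. So convergence forces $S_T\to\infty$.

Take $\Gamma=\Gamma_1$, and call a word *covered* if it is a prefix of a member of $\Gamma$. We claim that, for each $A$, the word $v_A(T)$ is covered for all large $T$.

Otherwise, for infinitely many $T$ it is an uncovered prefix of the same $\gamma\in\Gamma_A$. All these schedules begin with the shortest uncovered prefix $v$ of $\gamma$, of some length $i\ge1$. For them, $\eta_{i+1}^T\ge\rho\gamma_i>0$ and $R_{i+1}^T\to\infty$. So $i+1$ is eventually $1$-sensitive. Then the covered word $v_1(T)$ begins with $v$, a contradiction.

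Let $n$ be the largest index in $[T]$ for which (a) holds. Fix $C$ and $A\ge\max\{C,1\}$. If $T$ is large and $n<T$, the claim shows that $n+1$ is not $A$-sensitive. By (8),
$$\eta_ne^{CR_n}\le\rho^{-1}e^{C\eta_*}\eta_{n+1}e^{AR_{n+1}}\le\frac{e^{C\eta_*}}{\rho A}.$$
If $n=T$, then $R_n=\eta_T^T\le\rho^{-1}\max_{\gamma\in\Gamma}\gamma_{T-1}$, which tends to zero. Since $A$ is arbitrary, (9) follows.

**Sufficiency.** It is enough to show that every subsequence of horizons has a further subsequence along which the expected gradient norm vanishes. We may therefore assume that (a) uses a single $\gamma$, and that $n$ is constant or tends to infinity.

Put $R=R_n^T$ and $b=\eta_n^T/\rho^2$. By (8), $\eta_t^T\le b$ for $t\ge n$. By (9), $\sqrt b\,e^{CR}\to0$ for every $C$. Also $\eta^T_{T-i}\le\rho^{-i}b\to0$ for each fixed $i$, so (6) and dominated convergence give $\mathbb E\|\Delta_{T+1}\|\to0$. In view of Lemma 3.2, it remains to prove
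$$\mathbb E\|\nabla f(\Phi_{WR}(\bar x_n))\|\to0. \tag{10}$$

If $n$ is constant, then $n=1$, because otherwise $\eta_n^T\ge\rho\gamma_{n-1}>0$. In this case $R=S_T\to\infty$, and (10) holds.

Suppose that $n\to\infty$. Then $\gamma$ is positive and inherits (8), so $\gamma_t\le\gamma_{n-1}/\rho\le b$ for $t\ge n$. By (a), $\bar x_n$ has the same law as the shifted iterate $\bar x_n^\gamma$ of the infinite run with steps $\gamma$.

If $\sum\gamma_t=\infty$, choose $n'$ with $R\le\sum_{n\le t<n'}\gamma_t\le R+b$. Lemma 3.2 gives
$$\mathbb E\|\bar x^\gamma_{n'}-\Phi_{WR}(\bar x_n^\gamma)\|\to0,$$
and Lemma 3.1 gives (10).

If $\sum\gamma_t<\infty$, then $R\to\infty$, and $\bar x_t^\gamma$ has an $L^1$ limit $\bar x_\infty$. Put $\tau=\sum_{t\ge n}\gamma_t$. Lemma 3.2 with $n'\to\infty$ and the Lipschitz bound on the flow give
$$\mathbb E\|\Phi_{W(R-\tau)}(\bar x_\infty)-\Phi_{WR}(\bar x_n^\gamma)\|\le C\sqrt b\,e^{LWR}\to0.$$
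Now (10) follows by dominated convergence. ∎

**Corollary 3.1.**

(i) Let $\eta_t^T=a_Th((t-1)/T)$, where $a_T>0$ is bounded and $h(s)$ is $1$, $1-s$ or $\cos^2(\pi s/2)$. This family is convergent if and only if $Ta_T\to\infty$ and $Ta_T=o(\log T)$.

(ii) The schedule (2), with a positive integer $K=K(T)$, is convergent if and only if $K(T)$ is bounded.

(iii) Let $1/2<p<1$, let $M_T\in[2,T/2]$ be an integer for large $T$, and let
$$\eta_t^T=t^{-p}\min\{1,(T+1-t)/M_T\}. \tag{11}$$
This family is convergent if and only if $M_T=o(T^p\log T)$.

*Proof.* All three families are regular with $\rho=1/4$. We use one observation. Suppose that the criterion holds and that, along a subsequence, $\eta_t^T\to\gamma_t>0$ for every $t$. Then (b) forces $n_T\to\infty$ along it. Since $\Gamma$ is finite, the member used in (a) is eventually $\gamma$. In particular, $\gamma$ is not constant.

(i) If the criterion holds with $n_T\ge2$ infinitely often, then $a_T$ takes one value infinitely often. This gives a constant limit $\gamma$, which is impossible. So the criterion reduces to $S_T\to\infty$ and $a_Te^{CS_T}\to0$ for all $C$. As $S_T\asymp Ta_T$, this is the stated condition.

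(ii) Unbounded $K(T)$ gives the constant limit $\gamma\equiv\alpha$. For bounded $K(T)$, take $n_T=T$.

(iii) The schedule first differs from $t^{-p}$ at time $T+2-M_T$. By the observation, $n_T$ is eventually at most this time. Since $\eta_te^{CR_t}$ decreases in $t$, the criterion is equivalent to (9) at this time. There $\eta_t\asymp T^{-p}$ and $R_t\asymp M_TT^{-p}$. ∎

For the second question, define
$$\mathcal E_T=\sup\ \mathbb E\min_{t\le T+1}\|\nabla f(x_t^T)\|^2,$$
where the supremum is over problems with $L=G=1$ and $f(x_1)-\inf f\le1$. A lower bound on $\mathcal E_T$ applies to the minimum output and to every random output.

**Corollary 3.2 (The cost of last-iterate convergence).** Every convergent family, regular or not, satisfies
$$\sum_{T}\frac1{(T\mathcal E_T)^2}<\infty\qquad\text{and}\qquad \sqrt T\,\mathcal E_T\to\infty.$$
Conversely, suppose that $0<\varepsilon_T\to0$, that $T\varepsilon_T$ is non-decreasing, and that $\sum(T\varepsilon_T)^{-2}<\infty$. Then some convergent family has $\mathcal E_T=O(\varepsilon_T)$.

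*Proof.* Let $\gamma$ be the sum of the members of $\Gamma_1$. The steps in $v_1(T)$ add up to at most $\sum_{s\le T}\gamma_s$, and the step at the last $1$-sensitive time is at most $\eta_*$. Every remaining step satisfies $\eta_s<e^{-R_s}$. Those with $R_s\ge\log T$ add up to at most $1$, and the others to at most $\log T$. Thus
$$S_T\le\sum_{s\le T}\gamma_s+\log T+1+\eta_*.$$
Hardy's inequality $\sum_T(T^{-1}\sum_{s\le T}\gamma_s)^2\le4\sum_s\gamma_s^2$ gives $\sum(S_T/T)^2<\infty$. The Cauchy–Schwarz inequality, applied to tails of $\gamma$, gives $S_T=o(\sqrt T)$.

Put $\epsilon=(1+WS_T)^{-1/2}$. Let $f'$ equal $-\epsilon$ up to the point $W\epsilon S_T$, then rise with slope one to zero and stay there. We have $f(0)-\inf f\le1$. With exact gradients from $x_1=0$, (4) shows that every iterate has gradient $-\epsilon$. Hence $\mathcal E_T\ge1/(1+WS_T)$, and both lower bounds follow.

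For the converse, take $\eta_t^T=1/(t\varepsilon_t)$. Then $S_T\ge1/\varepsilon_T$, and Lemma 3.1 gives convergence and $\mathcal E_T\le C/S_T$. ∎

**Remark 3.1.** Thus the rate $(\log T)^q/\sqrt T$ is compatible with (3) exactly when $q>1/2$. Li, Chen and Wang [13] found the same series test for time-uniform bounds on the function value of horizon-free SGD on convex problems. Here the schedule may depend on $T$, and no rate is required of the last iterate.

## 4. Examples

This section shows that the usual schedules also fail when the oracle has no access to the history.

### 4.1. One problem for all schedules with polynomially small steps

We first need an estimate of travel times whose error does not grow with the length of the run.

**Lemma 4.1.** Let $N:\mathbb R\to(0,\infty)$ be $2$-Lipschitz, and let $b\le1/(12W^3)$. Suppose that scalar SUM has $g_t=-N(z_t)$ and $\eta_t\le b$ for $n\le t\le T$, and that $0\le\Delta_n\le bN(z_n)$. Then
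$$\Big|\int_{\bar z_n}^{\bar z_{T+1}}\frac{ds}{N(s)}-W\sum_{t=n}^T\eta_t\Big|\le Cb\int_{\mathbb R}\frac{|N'|}{N},$$
where $C$ depends only on $\mu$.

*Proof.* We show by induction that $0\le\Delta_t\le2W^2bN(z_t)$. If this holds at $t$, the interval $J_t=[z_t,\bar z_{t+1}]$ has length at most $3W^2bN(z_t)$, and it contains $z_{t+1}$ by (5). On $J_t$ we therefore have $|N/N(z_t)-1|\le1/(2W)$. Using (5) again,
$$0\le\Delta_{t+1}\le(2W^2-W)bN(z_t)\le2W^2bN(z_{t+1}).$$

Since $\bar z_{t+1}-\bar z_t=W\eta_tN(z_t)$, the mean value theorem gives
$$\Big|\int_{\bar z_t}^{\bar z_{t+1}}\frac{ds}N-W\eta_t\Big|\le2W\eta_t\int_{J_t}\frac{|N'|}N.$$
Fix $s$ and consider the times with $s\in J_t$. Their intervals $[\bar z_t,\bar z_{t+1}]$ do not overlap, have length at least $\eta_tN(s)/2$, and lie within $6W^2bN(s)$ of $s$. Hence these $\eta_t$ add up to at most $24W^2b$. Summing the last display over $t$ proves the lemma. ∎

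**Theorem 4.1.** There is one function $f$ on $\mathbb R^2$, bounded below and with bounded Lipschitz gradient, with the following property. Let $g_t=\nabla f(x_t)+(\xi_t,0)$, with $\xi_t$ i.i.d. uniform on $[-1,1]$. Take any $\mu,\lambda$ as in Section 2, and any family such that $S_{T+1}-S_T\to0$ and, for some $\nu>0$ and all large $T$,
$$T^{-1/\nu}\le\eta_t^T\le T^{-\nu}\quad(t\in[T]),\qquad S_T\ge T^\nu. \tag{12}$$
Then there are horizons $T_k\to\infty$ such that, uniformly over $x_1\in[-\frac14,\frac14]\times[-2,-1]$,
$$\mathbb P\big(\|\nabla f(x^{T_k}_{T_k+1})\|\ge1\big)\to1.$$

The hypotheses hold for the schedules of Corollary 3.1(i) with $a_T=\alpha T^{-p}$, $0<p<1$. They also hold for warmup–stable–decay schedules with these peaks, if the linear warm-up and decay occupy fixed fractions of the run.

In the construction, the gradient flow stops at a degenerate stationary point. The noise pushes SUM past that point, and the passage time is almost the same over a very wide range of step sizes. Some horizon must therefore stop just after the passage.

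*Proof.* **The function.** Let $F(0)=0$, let $F(z)=1$ for $|z|\ge1$, and let
$$F(z)=|z|\exp\Big(1-\sqrt{1+\log(1/|z|)}\Big),\qquad0<|z|\le1.$$
This function is $\frac32$-Lipschitz and non-decreasing in $|z|$. On $[-1,1]$ it satisfies $z^2\le F(z)\le|z|$.

Put $D_1=2$, $D_{k+1}=\exp(D_k^2)$, $r_k=e^{-D_k}$ and $\delta_k=r_k^3$. Let $\chi$ be smooth and non-decreasing, equal to $0$ on $[0,\frac12]$ and to $1$ on $[1,\infty)$. Define
$$\phi(y)=\sum_k(\delta_k-\delta_{k+1})\chi(|y|/r_k).$$
Then $\phi$ has bounded first and second derivatives, $0\le\phi(y)\le8|y|^3$, and
$$\phi(y)=\delta_k\quad\text{for } r_k\le|y|\le r_{k-1}/2. \tag{13}$$
Let $Q'(y)$ be $y$ clipped to $[-1,1]$. Let $\omega\ge0$ be smooth, compactly supported and equal to $1$ on $[-6,6]$. Set
$$f(y,z)=Q(y)-\int_0^z\big(F(s)+\phi(y)\big)\omega(s)\,ds.$$

**The horizons.** For a given $k$, put
$$N=F+\delta_k,\qquad\Theta(z)=\int_{-1}^z\frac{ds}{N(s)},\qquad P_k=\Theta(1).$$
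We have $\int_{e^{-u}}^1ds/F=\int_0^ue^{\sqrt{1+v}-1}dv$. Use $N\le2F$ on $[r_k,1]$ for a lower bound, and split the integral at $\delta_k$ for an upper bound. This gives
$$e^{\sqrt{D_k}-1}\le P_k\le2+6D_ke^{\sqrt{1+3D_k}}.$$
Let $T=T_k$ be the first horizon with $WS_T\ge P_k+3$. Then
$$WS_T=P_k+3+o(1), \tag{14}$$
and (12) gives $\log T\asymp\sqrt{D_k}$. Consequently $r_k$ is smaller than every power of $1/T$, while $r:=r_{k-1}=T^{-o(1)}$.

Put $a=T^{-\nu}$. The stochastic gradients are bounded, so $\|\Delta_t\|$ and $\|\bar x_{t+1}-\bar x_t\|$ are $O(a)$, which is $o(r)$.

**The initial phase.** Consider the gradient flow $(y(\tau),z(\tau))$ from $x_1$. While $z<0$, it satisfies
$$\dot y=-y+\phi'(y)z,\qquad \dot z=F(z)+\phi(y).$$
Since $y\phi'(y)\ge0$, we get $|y|\le e^{-\tau}/4$ and $\phi(y)\le e^{-3\tau}/8$.

For $z<0$ let $\Theta_0(z)=\int_{-1}^zds/F$, which tends to infinity as $z\uparrow0$. The bound $|F'|\le3/2$ gives $F\ge\min\{1,e^{-3\Theta_0/2}\}$. Along the flow, $\Theta_0$ starts in $[-1,0]$ and has derivative $1+\phi/F$. As long as $\Theta_0\le\tau+1$, the integral of $\phi/F$ is at most $e^{3/2}/12<1$. Hence, for all $\tau\ge0$,
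$$z(\tau)<0,\qquad|\Theta_0(z(\tau))-\tau|\le1,\qquad F(z(\tau))\ge e^{-3(\tau+1)/2}.$$

Let $n$ be the first index with $\tau_0:=W\sum_{t<n}\eta_t\ge2D_{k-1}$. Then $e^{\tau_0}=T^{o(1)}$. By Lemma 3.2 and Markov's inequality, $\|\bar x_n-\Phi_{\tau_0}(x_1)\|\le a^{1/4}$ with probability tending to one. On this event,
$$|\bar y_n|\le r/8,\qquad \inf_{z\le\bar z_n}F(z)\ge T^{-o(1)},\qquad|\Theta(\bar z_n)-\tau_0|\le1+o(1). \tag{15}$$
The last estimate uses $|1/N-1/F|\le\delta_k/F^2$.

**The noisy coordinate.** We claim that, with probability tending to one,
$$r_k\le|y_t|\le r/2\qquad\text{for all } n\le t\le T. \tag{16}$$
Given the past, $y_{t+1}$ is uniform on an interval of length at least $2\eta_t$. So the lower bound fails with probability at most $r_kT^{1+1/\nu}\to0$.

For the upper bound, assume (15), and suppose that $t$ is the first time after $n$ with $\bar y_t>r/3$. Let $s-1\ge n$ be the last earlier time with $\bar y_{s-1}\le r/8$. For $s\le i<t$ we have $y_i\in[r/9,r/2]$, so $\partial_yf(x_i)=y_i\ge r/9$ by (13). With $\sigma=\sum_{s\le i<t}\eta_i$, it follows that
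$$-W\sum_{s\le i<t}\eta_i\xi_i\ge\frac r9(1+W\sigma).$$
For fixed $s,t$, Hoeffding's inequality bounds the probability of this event by $\exp(-cr^2/a)$, because $\sum_{s\le i<t}\eta_i^2\le a\sigma$. The case $\bar y_t<-r/3$ is symmetric. A union bound over $s,t$ proves (16).

**The passage.** Assume (15) and (16). By (13), the $z$-gradient at times $n\le t\le T$ equals $-N(z_t)$ as long as $z_t\le6$. Consider the scalar recursion that uses $-N(z_t)$ at all these times. By (7) and (15), $0\le\bar z_n-z_n\le\sqrt a\,N(z_n)$. Also $\int|N'|/N=O(D_k)=O(\log^2T)$.

Lemma 4.1 with $b=\sqrt a$, together with (14) and (15), now gives
$$|\Theta(\bar z_{T+1})-P_k-3|\le1+o(1).$$
Hence $3-o(1)\le z_{T+1}\le5+o(1)$. This recursion is non-decreasing, so it never reaches $6$ and coincides with the actual run. At its endpoint, $|\partial_zf|\ge1$. ∎

### 4.2. Exact gradients

If the objective may depend on the family and on $\mu,\lambda$, no noise is needed. The next theorem concerns one particular initial point.

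**Theorem 4.2.** Run SUM with exact gradients from the origin.

(a) Let the family be regular, with $S_T/\log T\to\infty$. Suppose that, for some $q\ge1$ and all large $T$, we have $\eta_1^T\ge T^{-q}$ and $|\eta_1^T-\eta_1^{T'}|\ge T^{-q}$ for all $T'\ne T$. Then some $f\in C^\infty(\mathbb R^3)$, bounded together with each of its derivatives, has $\|\nabla f(x_{T+1}^T)\|\ge1$ for **every** large $T$.

(b) For the family (11) with $\limsup M_T/(T^p\log T)>0$, some $f\in C^2(\mathbb R^2)$, bounded together with its first two derivatives, has $\|\nabla f(x_{T+1}^T)\|\ge1$ for infinitely many $T$.

Part (a) covers the schedules of Corollary 3.1(i) with $a_T=\alpha T^{-p}$, $0<p<1$. In particular, it covers $T$ steps of gradient descent with step $1/\sqrt T$.

*Proof.* Both parts use one construction. Let $H$ be smooth and bounded with bounded derivatives, and let $X_t^T$ be the SUM iterates on $H$ from the origin. Suppose that, for $T$ in a set $\mathcal S$, we have a time $t_T\le T$ and a closed ball $B_T$ centred at $X^T_{t_T}$ such that
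$$X_t^{T'}\notin B_T\quad\text{for all }T'\in\mathcal S\text{ and }(T',t)\ne(T,t_T). \tag{17}$$
Let $\beta_T$ be a rescaled copy of a fixed smooth bump, supported in $B_T$ and equal to $1$ at its centre. Take $\theta_T$ from Lemma 3.3 with $t=t_T$ and $\zeta=1$. Set
$$f(X,z)=H(X)+\Lambda_AV(z)-\tanh z\sum_{T\in\mathcal S}\theta_T\beta_T(X),$$
and assume for now that the series converges in the $C^2$ norm.

In run $T$, the coordinate $z$ is zero up to time $t_T$. At that time the last term contributes $-\theta_T$ to the $z$-gradient and nothing to the $X$-gradient. By (17), it contributes nothing at other times. Thus $z_{T+1}=1$ and $|\partial_zf(x_{T+1})|=\Lambda_A\ge1$.

(a) Take $H(u,y)=-(2+\tanh y)\tanh u$, $t_T=2$ and $A=1$. Both coordinates are non-decreasing by (7), and $X_2^T=(2w_0\eta_1^T,0)$.

On the box $[0,2W\eta_*+1]\times[0,1]$ we have $c\le-\partial_uH\le3$ and $-\partial_yH\ge cu$. So every iterate in this box with $t\ge3$ satisfies
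$$y_t\ge c\sum_{i<j<t}\eta_i\eta_j\ge c\Big(\sum_{i<t}\eta_i\Big)^2\ge cu_t^2.$$
The middle inequality uses $\eta_i^2\le\eta_i\eta_{i\pm1}/\rho$.

Together with the hypotheses on the first steps, this puts $X_2^T$ at distance at least $cT^{-2q}$ from all other iterates of all runs. Balls of radius $T^{-3q}$ therefore satisfy (17) for all large $T$. Finally, $\theta_T\le CT^qe^{-S_T}$ is smaller than every power of $1/T$. So the series converges in every $C^j$ norm.

(b) Take $H$ on $\mathbb R$ with $H(u)=1/(1+u)$ for $u\ge0$. The iterates $u_t$ for the infinite sequence $t^{-p}$ increase to infinity. By (4), $|H'|\ge cT^{-2}$ along the first $T+1$ iterates of any run.

Run $T$ first uses a different step at time $n=T+2-M_T$, where the step is shortened by the factor $1-1/M_T$. Put $t_T=n+1$. The point $X_{n+1}^T$ lies in $(u_n,u_{n+1})$. Its distance from every $u_t$, and from the other iterates of its own run, is at least $cT^{-4}$.

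Choose an infinite set $\mathcal S$ of large horizons with $M_T\ge cT^p\log T$. Make it so sparse that each run ends more than distance $1$ to the left of the point $u_n$ of the next one. Balls of radius $T^{-5}$ then satisfy (17). On $\mathcal S$ we have $\eta_{t_T}\ge cT^{-p}$ and $R_{t_T}\ge c\log T$. A large fixed $A$ thus gives $\theta_T\le CT^{-12}$, and the series converges in $C^2$. ∎

### 4.3. A constant phase followed by decay

For the schedule (2) with $K=0.9T$, the loss itself can diverge. The mechanism is a noise-induced drift with a rotating noise direction. It is adapted from the motor example of Li, Wang and Arora [14].

**Theorem 4.3.** Fix $\alpha>0$ and $\mu,\lambda$. There are two smooth losses $\ell(\cdot,\pm1)$ on $\mathbb R^3$, with bounded first and second derivatives, whose mean $f$ is coercive, has exactly one stationary point, and has the following property.

Let $g_t=\nabla\ell(x_t,\xi_t)$, with the same i.i.d. uniform signs $\xi_t$ for all horizons. Suppose that $\eta_t^T=\alpha$ for $t\le K=K(T)$, where $K\le T$, $K\to\infty$ and $\sum_{t>K}\eta_t^T=o(K)$. Then, for every $\|x_1\|\le1$, almost surely
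$$\liminf_{T\to\infty}\frac{f(x^T_{T+1})}{K(T)}>0,\qquad\liminf_{T\to\infty}\|\nabla f(x_{T+1}^T)\|>0.$$

*Proof.* First consider SUM on $\mathbb R^2$ with step $\alpha$ and gradients $\beta y_t+u_t$, where $u_t$ is an input. At $\beta=0$, the linear system (5) has eigenvalues $1$ and $\mu$ in each coordinate. For small $\beta>0$ the first becomes $1-W\alpha\beta+O(\beta^2)$, so the system is stable. Fix such a $\beta$. Then
$$y_t=o(1)\,y_1-\sum_{j=1}^{t-1}c_ju_{t-j}, \tag{18}$$
where the $c_j$ decay exponentially and $c_1=w_0\alpha\ge\alpha$. Choose $Y>1$ such that $\|y_t\|<Y$ whenever $\|y_1\|\le1$ and $\|u_s\|\le2$ for all $s<t$.

Let $\Pi:\mathbb R^2\to\mathbb R^2$ be smooth, compactly supported and equal to the identity for $\|y\|\le Y$. Let $Q$ be smooth and radial, with bounded first and second derivatives, equal to $\|y\|^2/2$ for $\|y\|\le Y$, and with radial derivative at least $\min\{\|y\|,Y\}$.

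For $x=(v,y)\in\mathbb R\times\mathbb R^2$ and small $\kappa>0$, put
$$\mathbf e(v)=(\cos\kappa v,\sin\kappa v),\qquad \mathbf e^\perp(v)=(-\sin\kappa v,\cos\kappa v).$$
Let $a=\langle\mathbf e(v),\Pi(y)\rangle$ and $b=\langle\mathbf e^\perp(v),\Pi(y)\rangle$, and define
$$\ell(x,\xi)=\beta Q(y)+\kappa ab+\kappa^3\sqrt{1+v^2}+\xi a.$$
The constants below do not depend on $\kappa$. We have
$$\partial_v\ell=\kappa^2(b^2-a^2)+\frac{\kappa^3v}{\sqrt{1+v^2}}+\kappa\xi b. \tag{19}$$
For small $\kappa$, also $\|\nabla_yf\|\ge\frac\beta2\min\{\|y\|,Y\}$. So $f$ is coercive and the origin is its only stationary point. If $v\ge1$ and $\|y\|^2\le\kappa/2$, then $\partial_vf\ge\kappa^3/5$. Hence $\inf_{v\ge1}\|\nabla f\|>0$.

Now consider the infinite run with step $\alpha$. While $\|y_t\|<Y$, its $y$-gradient is $\beta y_t+u_t$ with $u_t=\xi_t\mathbf e(v_t)+O(\kappa)$. By induction, $\|y_t\|<Y$ for all $t$ when $\kappa$ is small.

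By (19) and (4), $|v_{t+1}-v_t|=O(\kappa)$, so $\|\mathbf e(v_t)-\mathbf e(v_{t-j})\|\le C\kappa^2j$. Extend the i.i.d. signs to all integer times, and put $Z_t=\sum_{j\ge1}c_j\xi_{t-j}$. Then (18) gives
$$y_t=-Z_t\mathbf e(v_t)+O(\kappa)+o(1),\qquad a_t^2-b_t^2=Z_t^2+O(\kappa)+o(1).$$
By the ergodic theorem, the averages of $Z_t^2$ tend almost surely to $\sum c_j^2\ge\alpha^2$. The averages of the bounded martingale differences $\xi_tb_t$ tend almost surely to zero. Summing (19), we obtain, for small $\kappa$,
$$\liminf_{K\to\infty}\frac{\bar v_{K+1}}K\ge W\alpha\kappa^2(\alpha^2-C\kappa)>0.$$

The stochastic gradients are bounded everywhere, so (5) and (6) give $v_{T+1}^T=\bar v_{K+1}+o(K)$. Both claims follow from $f\ge\kappa^3v-C$ and $\inf_{v\ge1}\|\nabla f\|>0$. ∎

**Remark 4.1.** None of these examples contradicts [1]. By Lemma 3.1, on each of them the expected gradient norm at the last iterate tends to zero under (2) with $K$ fixed.

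## 5. Conclusions

For regular schedules and the oracles of Definition 2.1, we have determined how far the last-iterate theorem of [1] extends to step sizes that depend on the horizon. The horizon may select among finitely many square-summable sequences and alter a final segment of sub-logarithmic sum, and it may do nothing more. In the same problem class, no bounded family combines last-iterate convergence with the $O(T^{-1/2})$ guarantee for the random or minimum output. The standard schedules already fail with i.i.d. noise or exact gradients. We have not determined the exact criterion for the smaller class of i.i.d. samples with uniformly smooth losses.

## References

[1] D. Xu, J. Liu, Y. Lu, J. Kong, D. P. Mandic, Last-iterate convergence analysis of stochastic momentum methods for neural networks, arXiv:2205.14811, 2022.

[2] H. Robbins, S. Monro, A stochastic approximation method, Ann. Math. Statist. 22 (1951) 400–407.

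[3] B. Polyak, Some methods of speeding up the convergence of iteration methods, USSR Comput. Math. Math. Phys. 4 (5) (1964) 1–17.

[4] Y. Nesterov, A method for solving the convex programming problem with convergence rate $O(1/k^2)$, Dokl. Akad. Nauk SSSR 269 (1983) 543–547.

[5] D. Bertsekas, J. Tsitsiklis, Gradient convergence in gradient methods with errors, SIAM J. Optim. 10 (2000) 627–642.

[6] J. Liu, Y. Yuan, On almost sure convergence rates of stochastic gradient methods, in: Conf. Learn. Theory, 2022.

[7] R. Jin, D. Cheng, H. Qiao, X. Shi, S. Liu, B. Zhang, Stability and last-iterate stationarity of stochastic momentum methods under local moment bounds, arXiv:2504.12601.

[8] Y. Drori, O. Shamir, The complexity of finding stationary points with stochastic gradient descent, in: Int. Conf. Mach. Learn., 2020; arXiv:1910.01845.

[9] P. Jain, D. Nagaraj, P. Netrapalli, Making the last iterate of SGD information theoretically optimal, arXiv:1904.12443, 2019.

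[10] G. Kornowski, O. Shamir, Gradient descent's last iterate is often (slightly) suboptimal, arXiv:2604.13870, 2026.

[11] Y. Yan, T. Yang, Z. Li, Q. Lin, Y. Yang, A unified analysis of stochastic momentum methods for deep learning, in: Proc. Int. Joint Conf. Artif. Intell., 2018, pp. 2955–2961.

[12] M. Benaïm, Dynamics of stochastic approximation algorithms, in: Séminaire de Probabilités XXXIII, Springer, 1999, pp. 1–68.

[13] R. Li, K. Chen, T. Wang, The exact time-uniform rate frontier for stochastic gradient descent on smooth convex objectives, arXiv:2609.08537, 2026.

[14] Z. Li, T. Wang, S. Arora, What happens after SGD reaches zero loss? A mathematical framework, in: Int. Conf. Learn. Repres., 2022.
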